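# Sample Complexity of CVaR Based Policy Learning When Conditional Effects Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning can maximize average welfare without learning the outcome regression. Risk sensitive learning seems to lose this advantage. The conditional value at risk (CVaR) of the covariate-conditional average policy effect (CAPE) is a nonsmooth function of that regression, and the existing guarantee assumes an accurate estimate of it. We determine how many outcomes are needed when the CAPE is linear in $d$ features with an arbitrary, unknown sub-Gaussian law, and records without outcomes are available. For a policy class with Hamming entropy integral $\kappa(\Pi)\le\sqrt d$, the minimax number of outcomes for regret $\delta$ is of order
$$\frac{\kappa(\Pi)^2+\sqrt d}{\delta^2}.$$
The CVaR level, the number of actions and the failure probability enter only polylogarithmically. Risk sensitivity therefore has an additive price, far below the $d/\delta^2$ cost of estimating the CAPE. No union bound over policies can give this result, whatever estimator is used for each policy. We also prove a computational gap: statistical query learners need nearly $d$ outcomes to choose between two policies.

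## 1 Introduction

Treatment rules learned from data are used in medicine, education and public programs. They are usually judged by the average policy effect (APE). In a randomized trial, about $\kappa(\Pi)^2/\delta^2$ outcomes suffice to maximize the APE over a class $\Pi$ to within $\delta$, however complicated the outcome regression is (Kitagawa & Tetenov, 2018; Zhou et al., 2023).

An average can conceal poor results for a minority. Building on Kallus (2023), Anonymous (n.d.) therefore maximize a weighted sum of the APE and the CVaR of the CAPE, and state a regret bound of order $\kappa(\Pi)/\sqrt n$. Their bound applies beyond an unspecified sample size. It assumes a smooth distribution at the relevant quantile, and a CAPE estimator with uniform error $o_p(n^{-1/4})$.

These conditions leave the cost of risk sensitivity undetermined. The CAPE is a useful proxy for individual outcomes when covariates are rich, which is also when it is hardest to estimate. Must a decision-maker learn who the worst affected are in order to choose the policy that protects them?

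We show that the answer is no in high-dimensional linear models. Our setting is one where covariates and actions are recorded cheaply, while outcomes require costly follow-up.

### 1.1 Our Contributions

**Policy CVaR Inference.** One estimator evaluates every policy in $\Pi$, at every level in $[\alpha,1]$, from $\tilde O((\kappa(\Pi)^2+\sqrt d)/\delta^2)$ outcomes. It needs no consistent CAPE estimate, propensity model or density condition.

**Risk Sensitive Policy Learning.** The same sample solves the weighted and the CVaR-constrained problems, and a matching lower bound holds. A union bound over $e^{\kappa^2}$ policies would cost at least $\kappa\sqrt d/\delta^2$ outcomes. We avoid this through a new maximal inequality for products of linear forms.

**Limits.** If the covariate law is unknown, order $d$ records are necessary in total. Our estimator is not computationally efficient, and we show that this is unavoidable in the statistical query model.

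### 1.2 Related Works

**Risk sensitive policy learning.** Qi et al. (2023), Fan et al. (2025) and Wan et al. (2026) study risk measures of the realized outcome, whose law can be estimated by reweighting. The CAPE is never observed, so that route is unavailable here. Kallus (2023), Terschuur (2025) and Anonymous (n.d.) treat nonlinear functionals of conditional means by debiasing a consistent regression estimate.

**Estimation with fewer outcomes than parameters.** Explained variance can be estimated from order $\sqrt d$ outcomes when the covariance is known (Verzelen & Gassiat, 2018; Kong & Valiant, 2018). Kong et al. (2020) obtain this order for the optimal policy value with Gaussian covariates. The closest work is Lee et al. (2023), who allow sub-Gaussian covariates and use $\tilde O(2^{C/\delta}\sqrt d/\delta^5)$ outcomes. These results estimate one number and do not select a policy. Like Lee et al., we estimate a polynomial approximation by U-statistics, following the approach of Lepski et al. (1999).

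**Sub-Gaussian vectors.** We rely on the convex-order form of Talagrand's comparison theorem (van Handel, 2025) and on a coupling of Hua et al. (2026). Chen & Sanz-Alonso (2026) use Gaussian convex domination to bound the moments of a fixed polynomial. We need a supremum over a class of weights, with control over all orders.

## 2 Preliminaries

There are $M$ actions, a covariate $X\in\mathcal X$ with law $P_X$, and potential rewards $Y(1),\dots,Y(M)$. An unknown behavior policy selects $A$. We observe a set $\mathcal D$ of $n$ i.i.d. triples $(X,A,Y)$, and an independent set $\mathcal D_0$ of $N$ i.i.d. pairs $(X,A)$.

A feature map $\phi:\mathcal X\times[M]\to\mathbb R^d$ is given. The unknown matrix $\Sigma=\mathbb E[\phi(X,A)\phi(X,A)^\top]$ is assumed invertible.

**Assumption 2.1 (Regularity).** For a known $L\ge1$ and all $p\ge2$:

1. *Consistency and unconfoundedness:* $Y=Y(A)$ and $(Y(a))_a\perp A\mid X$.
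2. *Linearity:* $\mu_a(x):=\mathbb E[Y(a)\mid X=x]=\langle\theta,\phi(x,a)\rangle$.
3. *Sub-Gaussian coverage:* $\|\langle v,W\rangle\|_p\le L\sqrt{p\,v^\top\Sigma v}$ for all $v$, where $W$ is any of $\phi(X,1),\dots,\phi(X,M),\phi(X,A)$.
4. *Sub-Gaussian reward:* $\|Y\|_p\le L\sqrt p$.

The features may be discrete, dependent or uncentered. Suppose each action has its own coefficients on a common sub-Gaussian feature vector, and propensities are at least $\varepsilon$. Then part 3 holds with $L=O(\varepsilon^{-1/2})$. This includes the simulation model of Anonymous (n.d.).

### 2.1 Policy Conditional Value at Risk

**Definition 2.2 (CVaR).** For $\tau\in(0,1]$,
$$\mathrm{CVaR}_\tau(T)=\sup_{\beta\in\mathbb R}\{\beta-\tau^{-1}\mathbb E(\beta-T)_+\}.$$

Equivalently, it is the minimum of $\mathbb E[wT]$ over $0\le w\le1/\tau$ with $\mathbb Ew=1$. Hölder's inequality gives
$$|\mathrm{CVaR}_\tau(T)-\mathrm{CVaR}_\tau(T')|\le\tau^{-1/p}\|T-T'\|_p,\qquad p\ge1.\tag{1}$$

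A policy $\pi:\mathcal X\to[M]$ has CAPE $\mu_\pi(x)=\mu_{\pi(x)}(x)$ and policy CVaR $\mathcal V_\tau(\pi)=\mathrm{CVaR}_\tau(\mu_\pi(X))$. Its APE is $\mathcal V_1(\pi)$.

**Definition 2.3 (Hamming entropy integral).** Let $N_H(t,\Pi)$ be the largest $t$-covering number of $\Pi$ in normalized Hamming distance over finite sets of covariates. Then $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(t^2,\Pi)}\,dt$.

Fix a level $\alpha$, an accuracy $\delta$ and a failure probability $\Delta$, all in $(0,1]$. Write $\kappa=\kappa(\Pi)$ and
$$\ell=\log\frac{8M}{\alpha\Delta}.$$

## 3 Policy CVaR Inference

We smooth the shortfall $(\beta-\mu)_+$ using a density that dominates all its derivatives.

**Lemma 3.1 (Smoothing density).** There is a smooth probability density $\varrho$ on $\mathbb R$ with $\varrho(z)\le Ce^{-c\sqrt{|z|}}$ and $|\varrho^{(j)}|\le\varrho$ for every $j\ge0$.

Let $Z\sim\varrho$. For a small constant $c_1$ and a large constant $C_1$, set
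$$h=c_1\delta/\ell^2,\qquad J=\lceil C_1h^{-2}\rceil,\qquad u(t)=\mathbb E(t-hZ)_+.$$
Let $\mathcal B$ consist of the sets $\{x:\langle v,\phi(x,\pi(x))\rangle\le\beta\}$, for $v\in\mathbb R^d$, $\beta\in\mathbb R$ and $\pi\in\Pi$.

**Algorithm 1 (Uniform Policy CVaR Inference)**

1. From $\mathcal D_0$, compute the empirical version $\hat\Sigma$ of $\Sigma$ and the empirical covariate law $P_N$.
2. Call a law $Q$ on $\mathcal X$ *admissible* if $\|\langle v,\phi(\cdot,a)\rangle\|_{L_p(Q)}\le2L\sqrt{p\,v^\top\hat\Sigma v}$ for all $v$, $a$ and $p\ge2$. Choose an admissible $Q$ minimizing $\sup_{B\in\mathcal B}|Q(B)-P_N(B)|$ to within $1/N$.
3. From $\mathcal D$, compute $\zeta_i=Y_i\hat\Sigma^{-1}\phi(X_i,A_i)$ and
$$U_j(x,a)=\binom nj^{-1}\sum_{I\subseteq[n],\,|I|=j}\ \prod_{i\in I}\langle\zeta_i,\phi(x,a)\rangle .$$
4. Form the scores
$$\Gamma_\beta(x,a)=\sum_{j=0}^J\frac{(-1)^ju^{(j)}(\beta)}{j!}U_j(x,a).$$
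5. With $\hat\Lambda_\pi(\beta)=\mathbb E_Q\Gamma_\beta(X,\pi(X))$, output $\hat{\mathcal V}_\tau(\pi)=\sup_\beta\{\beta-\hat\Lambda_\pi(\beta)/\tau\}$.

The output is arbitrary if $\hat\Sigma$ is singular or no admissible law exists. Individual scores can be extremely noisy. Their errors cancel when integrated against a sub-Gaussian law, which is why Step 2 replaces $P_N$ by $Q$.

### 3.1 Uniformly Consistent Policy CVaR Estimator

**Theorem 3.2 (Uniform inference).** Under Assumption 2.1, there is $C$ depending only on $L$ such that the following holds. If
$$n\ge C\ell^6\,\frac{\kappa^2+\sqrt d}{\delta^2},\qquad N\ge C\ell^2\log(e/\delta)\,\frac{\kappa^2+d}{\alpha^2\delta^2},\tag{2}$$
then with probability at least $1-\Delta$,
$$\sup_{\pi\in\Pi}\ \sup_{\tau\in[\alpha,1]}|\hat{\mathcal V}_\tau(\pi)-\mathcal V_\tau(\pi)|\le\delta.$$

The proof is in Appendix B.1. Its main tool is the next inequality, proved in Appendix C.1. Write $q^*=q/(q-1)$.

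**Theorem 3.3 (Additive maximal inequality).** Let $H\ge q\ge2$. Suppose that:

- $W$ is a random vector in $\mathbb R^d$ on a probability space $(\Omega,Q)$, with $\|\langle v,W\rangle\|_{L_p(Q)}\le\sqrt p\,|v|$ for all $v$ and $p\ge2$.
- $\mathcal W$ lies in the unit ball of $L_{q^*}(Q)$ and contains, for each integer $j\ge0$, a $2^{-j}$-net of size at most $e^{H(j+1)}$.
- $g_1,\dots,g_k$ are independent vectors on another space, with $\|\langle v,g_i\rangle\|_p\le(\sqrt p+p/\sqrt H)|v|$ for all $v$ and $p\ge2$.

Then, for an absolute constant $C$,
$$\Big\|\sup_{w\in\mathcal W}\Big|\mathbb E_Q\Big[w\prod_{i=1}^k\langle g_i,W\rangle\Big]\Big|\Big\|_q\le\sqrt{k!}\,\big(Cq(H+\sqrt d)\big)^{k/2}.$$

The case $k=2$ explains the sum $H+\sqrt d$. After rescaling, $WW^\top$ is a conditional expectation of $(GG^\top-I)+S$, where $G$ is standard Gaussian and $0\preceq S\preceq I$. The weighted mean of the first part has bounded Frobenius norm, so it costs $H$ and no dimension. The second part is controlled for all weights at once by $\|g_1^\top Sg_2\|_{L_q}$, so it costs $\sqrt d$ and no entropy.

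## 4 CVaR Based Risk Sensitive Policy Learning

Following Anonymous (n.d.), define the weighted value and the regret by
$$\mathcal U_{\lambda,\tau}=\lambda\mathcal V_1+(1-\lambda)\mathcal V_\tau,\qquad R_{\lambda,\tau}(\hat\pi)=\sup_{\pi\in\Pi}\mathcal U_{\lambda,\tau}(\pi)-\mathcal U_{\lambda,\tau}(\hat\pi).$$
A learner must output a member of $\Pi$.

### 4.1 Main Regret Analysis

**Theorem 4.1 (Upper bound).** Under Assumption 2.1 and (2), with probability at least $1-\Delta$, the following hold simultaneously for all $\lambda\in[0,1]$, $\tau\in[\alpha,1]$ and $t\in\mathbb R$.

1. Every $\delta$-maximizer $\hat\pi$ of $\lambda\hat{\mathcal V}_1+(1-\lambda)\hat{\mathcal V}_\tau$ over $\Pi$ has $R_{\lambda,\tau}(\hat\pi)\le3\delta$.
2. Suppose some $\pi\in\Pi$ has $\mathcal V_\tau(\pi)\ge t$. Then every $\delta$-maximizer $\hat\pi$ of $\hat{\mathcal V}_1$ subject to $\hat{\mathcal V}_\tau\ge t-\delta$ satisfies
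$$\mathcal V_\tau(\hat\pi)\ge t-2\delta,\qquad\mathcal V_1(\hat\pi)\ge\sup\{\mathcal V_1(\pi):\pi\in\Pi,\ \mathcal V_\tau(\pi)\ge t\}-3\delta.$$

*Proof.* On the event of Theorem 3.2, each estimated criterion is within $\delta$ of its target. In particular, every truly feasible policy meets the estimated constraint. Comparing $\hat\pi$ with any competitor loses $2\delta$ from estimation and $\delta$ from optimization. ∎

Part 2 gives a guarantee, in our model, for the constrained problem that Anonymous (n.d.) leave open. When $\kappa^2>d$, one can instead plug in least squares, which needs $O(\ell^2d/\delta^2)$ outcomes by (1) and the standard error bound.

### 4.2 Lower Bounds

**Theorem 4.2 (Optimality).** Let two actions be assigned uniformly at random. Let $d=2m\ge4$, $\mathcal X=\mathbb R^m$, $\phi(x,1)=(x,0)$ and $\phi(x,2)=(0,x)$. Let $\alpha,\lambda\le1/2$ and $\delta\le\alpha/16$. Consider guarantees over the environments satisfying Assumption 2.1 with $L=2$. In parts 1 and 2, $X\sim\mathcal N(0,I)$ is known.

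1. For $1\le s\le m/2$, let $\Pi_s$ be the affine threshold rules in $x_1,\dots,x_s$, so that $\kappa(\Pi_s)^2\le Cs$. Achieving $R_{\lambda,\alpha}\le\delta$ with probability $9/10$ requires $n\ge c(s+\sqrt d)/\delta^2$.
2. Estimating $\mathcal V_\alpha$ of one constant policy to within $\delta$, with failure probability $\Delta\le1/10$, requires $n\ge c\sqrt{d\log(1/\Delta)}/\delta^2$.
3. If $P_X$ is unknown, achieving regret $\delta$ over the two constant policies with probability $9/10$ requires $n+N\ge d/2$.

Part 1 matches Theorem 4.1 up to constants when $L,M,\alpha,\Delta$ are fixed. Part 2 with $\Delta=e^{-\kappa^2}$ shows that a union bound over $e^{\kappa^2}$ policies costs $\kappa\sqrt d/\delta^2$. For $\kappa^2=\sqrt d$ that is $d^{3/4}/\delta^2$, whereas the true order is $d^{1/2}/\delta^2$.

### 4.3 Computation

A *statistical query* of tolerance $t$ submits a function $f:\mathcal X\times[M]\to[-1,1]$ and receives an arbitrary number within $t$ of $\mathbb Ef(X,A)$ (Kearns, 1998). This models procedures that use $\mathcal D_0$ through averages. We place no restriction on how they process $\mathcal D$.

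**Theorem 4.3 (Computational gap).** Let $\alpha=1/2$ and $\lambda\le1/2$. For every $\epsilon\in(0,1)$ and $b>0$ there is $\delta>0$ such that the following holds for all large $d$. There is a family of uniformly randomized two-action environments, with common features, $L=3$ and $\Sigma=I/2$, on which no learner can guarantee a $\delta$-optimal constant policy with probability $2/3$ using both

- at most $d^{1-\epsilon}$ triples $(X,A,Y)$, and
- at most $\exp(d^{1-\epsilon}/2)$ adaptive queries of tolerance $d^{-b}$.

On the same family, Algorithm 1 needs $O(\sqrt d)$ outcomes and $O(d)$ further records. Comparing the two APEs needs only $O(1)$ outcomes.

## References

Anonymous (n.d.). Sample complexity of CVaR based risk sensitive policy learning. Manuscript under double-blind review.

L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

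J. Chen and D. Sanz-Alonso (2026). Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.

I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Y. Fan, Y. Qi and G. Xu (2025). Policy learning with α-expected welfare. arXiv:2505.00256.

D. Haussler (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

D. Haussler and P. Long (1995). A generalization of Sauer's lemma. *J. Combin. Theory A* 71.

D. M. Hua, A. Song and S. Tudose (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

Y. Ingster, A. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

N. Kallus (2023). Treatment effect risk: Bounds and inference. *Management Science* 69.

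M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.

T. Kitagawa and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

W. Kong, E. Brunskill and G. Valiant (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

J. Lee, W. Kong, A. Pacchiano, V. Muthukumar and E. Brunskill (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Z. Qi, J.-S. Pang and Y. Liu (2023). On robustness of individualized decision rules. *JASA* 118.

J. Terschuur (2025). Locally robust policy learning: Inequality, inequality of opportunity and intergenerational mobility. arXiv:2502.13868.

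R. van Handel (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

N. Verzelen and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Y. Wan, Y. Li and X. Wu (2026). Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620.

Z. Zhou, S. Athey and S. Wager (2023). Offline multi-action policy learning: Generalization and optimization. *Operations Research* 71.

## A Notation and Helper Results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\gamma$ for standard Gaussian measure. The mean absolute value of a standard normal variable is $c_0\in(3/4,1)$. The relation $W\le_{cx}G$ means that $\mathbb Ef(W)\le\mathbb Ef(G)$ for all convex $f$.

Constants $c,C$ depend only on $L$ in Appendix B.1, and are absolute in the other proofs. Measurability of suprema and selections is assumed throughout.

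We use Bernstein's inequality, covariance concentration and the VC inequality (Vershynin, 2018), Gaussian hypercontractivity, and the following results.

- **(H1)** For any probability $\nu$ and $t\in(0,1]$, a class of sets of VC dimension at most $V$ has a $t$-net of size $(C/t)^{CV}$ in the distance $\nu(B\triangle B')$ (Haussler, 1995).
- **(H2)** An $[M]$-valued class of Natarajan dimension at most $V$ has at most $(esM^2/V)^V$ restrictions to $s\ge V$ points (Haussler & Long, 1995).
- **(H3)** If $W$ is centered and $\|\langle v,W\rangle\|_p\le\sqrt p|v|$ for all $v$ and $p\ge2$, then $cW\le_{cx}G$ with $G\sim\gamma$ (van Handel, 2025, Theorem 1.1).
- **(H4)** If $W$ takes finitely many values $x_i$ with probabilities $p_i$, and $W\le_{cx}G/2$, then $\gamma=\sum_ip_i\nu_i$. Here $\nu_i$ is a probability with mean $x_i$ and a log-concave density relative to $\gamma$ (Hua et al., 2026, Proposition 3.3).
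- **(H5)** A probability with a log-concave density relative to $\gamma$ is a 1-Lipschitz image of $\gamma$ (Caffarelli, 2000).

## B Deferred Proofs of the Main Results

### B.1 Proof of Theorem 3.2

The algorithm is invariant under invertible linear changes of features, so assume $\Sigma=I$. Then $\theta=\mathbb E[Y\phi(X,A)]$ and $|\theta|\le\|Y\|_2\le C$. We choose $c_1$ first, then $C_1$, and then the constant in (2).

**Step 1: Dimensions.** Suppose $s$ points are shattered, either by $\Pi$ in Natarajan's sense or by the sets $\{\pi=a\}$ for a fixed $a$. The Gilbert–Varshamov bound gives $e^{s/8}$ policies at pairwise Hamming distance at least $1/4$. Hence $N_H(1/9,\Pi)\ge e^{s/8}$, and $s\le72\kappa^2$. Both dimensions are thus at most $V=\max\{1,\lfloor72\kappa^2\rfloor\}$.

By (H2) and Sauer's lemma, $\mathcal B$ has at most $(esM^2/V)^V(es/(d+1))^{d+1}$ traces on $s\ge V+d+1$ points. Its VC dimension is therefore at most $C(V\ell+d)$.

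**Step 2: The surrogate population.** With probability at least $1-3e^{-\ell}\ge1-\Delta/2$,
$$\|\hat\Sigma-I\|_{op}\le C\sqrt{\frac{d+\ell}N}\le\frac12,\qquad\sup_{\mathcal B}|P_N-P_X|\le C\sqrt{\frac{\ell(V+d)}N}.$$
Condition on such a $\mathcal D_0$ for the rest of the proof. Then $P_X$ is admissible, so
$$\sup_{\mathcal B}|Q-P_X|\le\eta:=C\sqrt{\ell(V+d)/N}.$$

Put $\tilde\theta=\hat\Sigma^{-1}\theta$ and $\tilde\mu_a=\langle\tilde\theta,\phi(\cdot,a)\rangle$, and define $\tilde\mu_\pi$ accordingly. By (1) with $p=\ell$, replacing $\mu_\pi$ by $\tilde\mu_\pi$ under $P_X$ changes each CVaR of level at least $\alpha$ by at most
$$(M/\alpha)^{1/\ell}L\sqrt\ell\,|\tilde\theta-\theta|\le C\ell\sqrt{d/N}\le\delta/4.$$

Under both $Q$ and $P_X$, the event $|\tilde\mu_\pi|>t$ has probability at most $2Me^{-ct^2}$. The two distribution functions of $\tilde\mu_\pi$ differ by at most $\eta$. Their $L_1$ distance is thus at most $C\eta\sqrt{\log(eM/\eta)}$, which is at most $\alpha\delta/4$ by (2). Applying (1) with $p=1$ to the quantile coupling gives
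$$|\mathrm{CVaR}^Q_\tau(\tilde\mu_\pi)-\mathcal V_\tau(\pi)|\le\delta/2\qquad(\pi\in\Pi,\ \tau\ge\alpha).\tag{3}$$

**Step 3: The noise terms.** The vectors $\xi_i=\zeta_i-\tilde\theta$ are i.i.d. and centered, with $\|\langle v,\xi_i\rangle\|_p\le Cp|v|$. Let $e_{k,a}$ be $U_k(\cdot,a)$ with $\xi_i$ in place of $\zeta_i$. Set $H=C_2V\ell$ with $C_2$ large. By (2), $J\le n/(2H)$.

For $1\le k\le J$, put $b=\lfloor n/k\rfloor\ge n/(2k)\ge H$. Let $\bar\xi_1,\dots,\bar\xi_k$ be the means of $k$ disjoint blocks of size $b$. Then $e_{k,a}$ is the average of $\prod_{j\le k}\langle\bar\xi_j,\phi(\cdot,a)\rangle$ over all permutations of the sample.

By Bernstein's inequality, the vectors $c\sqrt b\,\bar\xi_j$ meet the hypothesis of Theorem 3.3. Apply that theorem with $q=\ell$, followed by the triangle inequality and $k^k\le e^kk!$. For every class $\mathcal W$ meeting its hypothesis,
$$\Big\|\sup_{w\in\mathcal W}\frac{|\mathbb E_Q[w\,e_{k,a}]|}{k!}\Big\|_\ell\le\rho^k,\qquad\rho:=C\sqrt{\frac{\ell(H+\sqrt d)}n}\le\frac h{100}.\tag{4}$$
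The last inequality is from (2). The bound holds trivially for $k=0$.

We use two kinds of classes.

(a) Let $\mathcal C_a=\{\{\pi=a,\ \tilde\mu_a\le\beta\}:\pi\in\Pi,\beta\in\mathbb R\}$, which has VC dimension at most $CV$. Take the weights $w_B=e^{-1}1_B/(Q(B)+\alpha/M)$ for $B\in\mathcal C_a$. They satisfy
$$\|w_B\|_{\ell^*}\le e^{-1}(M/\alpha)^{1/\ell}\le1,\qquad\|w_B-w_{B'}\|_{\ell^*}\le2(M/\alpha)^2Q(B\triangle B')^{1/2}.$$
By (H1), there are $2^{-j}$-nets of log-size at most $CV(\ell+j)\le H(j+1)$.

(b) For fixed $j\ge0$, take the weights $1\{\pi=a\}\tilde\mu_a^j/\|\tilde\mu_a^j\|_{L_2(Q)}$, omitting the trivial case of a zero denominator. Since $\ell^*\le2$, the required nets come from (H1) with $d\nu\propto\tilde\mu_a^{2j}dQ$.

**Step 4: Expansion of the score.** For $k\ge1$,
$$u^{(k)}(t)=h^{1-k}\int1\{hz\le t\}\varrho^{(k-1)}(z)\,dz,\qquad|u^{(k)}|\le h^{1-k}u'\le h^{1-k}.\tag{5}$$
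In particular, $u$ is entire. Since $U_j(\cdot,a)=\sum_k\binom jk\tilde\mu_a^{j-k}e_{k,a}$,
$$\Gamma_\beta(\cdot,a)=\sum_{j+k\le J}\frac{(-1)^{j+k}u^{(j+k)}(\beta)}{j!\,k!}\tilde\mu_a^je_{k,a}.\tag{6}$$
Summing the same terms over $k\le J/2$ and all $j\ge0$ gives
$$u(\beta-\tilde\mu_a)+\sum_{1\le k\le J/2}\frac{(-1)^k}{k!}u^{(k)}(\beta-\tilde\mu_a)\,e_{k,a}.\tag{7}$$
The difference $r_{\beta,a}$ between (6) and (7) contains only terms with $k\le J$ and $j+k>J/2$.

Let $T_a=\sup_{\pi,\beta}|\mathbb E_Q[1\{\pi=a\}r_{\beta,a}]|$. We have $\|\tilde\mu_a^j\|_{L_2(Q)}\le C^j\sqrt{j!}$. Also $\sum_jx^j/\sqrt{j!}\le\sqrt2e^{x^2}$ by Cauchy–Schwarz. Thus (5) and (4) for the classes (b) give
$$\|T_a\|_\ell\le h\,2^{-J/2}\sum_{j\ge0}\frac{(2C/h)^j}{\sqrt{j!}}\sum_{k\ge0}\Big(\frac{2\rho}h\Big)^k\le3h\,2^{-J/2}e^{4C^2/h^2}\le he^{-\ell}.$$
The last step holds for large $C_1$, because $h^{-2}\ge\ell$.

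Next define
$$S_a=\sum_{1\le k\le J/2}h^{-k}\sup_{B\in\mathcal C_a}\frac{|\mathbb E_Q[1_Be_{k,a}]|}{k!\,(Q(B)+\alpha/M)}.$$
By (4) for the class (a), $\|S_a\|_\ell\le e/99$. Apply Markov's inequality to the $\ell$th powers of $S_a$ and $T_a$. With probability at least $1-2Me^{-\ell}\ge1-\Delta/4$,
$$S_a\le\tfrac14\quad\text{and}\quad T_a\le\frac{h\alpha}{2M}\qquad\text{for all }a.$$

Let $\Lambda_\pi(\beta)=\mathbb E_Qu(\beta-\tilde\mu_\pi)$. Its derivative is $F_\pi(\beta)=\int\varrho(z)Q(\tilde\mu_\pi\le\beta-hz)\,dz$. By (5) and $|\varrho^{(k-1)}|\le\varrho$, the sum over $k$ in (7), integrated over $\{\pi=a\}$, has absolute value at most
$$hS_a\int\varrho(z)\big(Q(\pi=a,\ \tilde\mu_a\le\beta-hz)+\alpha/M\big)\,dz.$$
Summing over $a$ and adding the remainders gives, for all $\pi$ and $\beta$,
$$|\hat\Lambda_\pi(\beta)-\Lambda_\pi(\beta)|\le\tfrac h4F_\pi(\beta)+h\alpha.\tag{8}$$

**Step 5: From shortfall to CVaR.** By (5), $0\le F_\pi'\le F_\pi/h$, so $F_\pi(\beta-h)\ge F_\pi(\beta)/e$. Convexity and (8) now give
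$$\Lambda_\pi(\beta-h)-h\alpha\le\hat\Lambda_\pi(\beta)\le\Lambda_\pi(\beta+h)+h\alpha.$$
With $Z$ independent of $X\sim Q$, we have $\Lambda_\pi(\beta)=\mathbb E(\beta-\tilde\mu_\pi-hZ)_+$. Hence, for $\tau\ge\alpha$,
$$|\hat{\mathcal V}_\tau(\pi)-\mathrm{CVaR}^Q_\tau(\tilde\mu_\pi+hZ)|\le2h.$$
By (1), removing $hZ$ costs at most $eh\|Z\|_\ell\le Ch\ell^2$. For small $c_1$, these two errors total at most $\delta/2$. Adding (3) completes the proof. ∎

### B.2 Proof of Theorem 4.2

**The term $\sqrt d$.** We use the standard detection prior, as in Ingster et al. (2010). Let $r=7\delta$ and $m'=m-s\ge d/4$. Let $\vartheta$ have independent uniform entries $\pm r/\sqrt{m'}$ in its last $m'$ coordinates, and zeros elsewhere.

Under hypothesis $j\in\{1,2\}$, action $j$ has reward $\mathcal N(\langle\vartheta,X\rangle,1-r^2)$. The other action has an independent $\mathcal N(0,1)$ reward. Let $P_j$ be the law of $\mathcal D$ averaged over $\vartheta$. Under $P_0$, both rewards are pure $\mathcal N(0,1)$ noise.

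Put $t=\langle\vartheta,\vartheta'\rangle$ for an independent copy $\vartheta'$, so that $|t|\le1/2$. By Mehler's formula, the two likelihood ratios of a record with $A=j$ have inner product $\sum_{k\ge0}t^k$. The variable $t$ is sub-Gaussian with variance proxy $r^4/m'$. With $x=nr^2/\sqrt{m'}$, Cauchy–Schwarz gives
$$1+\chi^2(P_j\|P_0)=\mathbb E\Big(1+\frac t{2(1-t)}\Big)^n\le1+\mathbb E[n|t|e^{n|t|}]\le1+\sqrt2\,xe^{x^2}.\tag{9}$$

Under hypothesis $j$, every policy in $\Pi_s$ has APE zero, and never using action $j$ has value zero. A policy using action $j$ with probability at least $1/2$ has
$$\mathcal V_\alpha\le\mathcal V_{1/2}\le\mathbb E[\mu_\pi\mid\langle\vartheta,X\rangle\le0]\le-c_0r/2.$$
Its regret therefore exceeds $\delta$. A successful learner thus distinguishes $P_1$ from $P_2$ with error at most $1/10$. By (9), this forces $x\ge c$.

**The term $s$.** Now let $r=4\delta$. Let $\vartheta$ have independent uniform entries $\pm r/\sqrt s$ in its first $s$ coordinates, and zeros elsewhere. Take $\mu_1=x_m+\langle\vartheta,x\rangle$ and $\mu_2=x_m-\langle\vartheta,x\rangle$, with $\mathcal N(0,1)$ noise.

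Then $\mu_\pi=x_m+D_\pi$, where $D_\pi=\sigma_\pi(x)\langle\vartheta,x\rangle$ is independent of $x_m$ and $\sigma_\pi$ is $\pm1$-valued. The function $t\mapsto\mathbb E(t-X_m)_+$ has second derivative in $[0,1]$. Hence $\mathcal U_{\lambda,\alpha}(\pi)-\mathbb ED_\pi$ lies in a fixed interval of length $r^2/(2\alpha)\le r/8$.

The largest value of $\mathbb ED_\pi$ is $c_0r$, so success implies $\mathbb ED_{\hat\pi}\ge3r/8$. Always $\mathbb ED_{\hat\pi}\ge-r$. The average of $\mathbb ED_{\hat\pi}$ over $\vartheta$ and the data is therefore at least $r/5$.

On the other hand, $|\mathbb E[\sigma_\pi(X)X]|\le1$. So this average is at most $(\mathbb E|\mathbb E[\vartheta\mid\mathcal D]|^2)^{1/2}$. Flipping one sign of $\vartheta$ gives Kullback–Leibler divergence $2nr^2/s$. By Pinsker's inequality and convexity,
$$\mathbb E\big|\mathbb E[\operatorname{sign}\vartheta_i\mid\mathcal D]\big|\le\sqrt{nr^2/s}.$$
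Thus $r/5\le r(nr^2/s)^{1/4}$. The two constructions together prove part 1, and (H1) gives the bound on $\kappa(\Pi_s)$.

**Part 2.** In the first construction, the CVaR of constant action 1 is zero under $P_0$ and below $-2\delta$ under $P_1$. The estimator therefore yields an event $E$ with $P_1(E)\ge1-\Delta$ and $P_0(E)\le\Delta$. Cauchy–Schwarz and (9) give $(1-\Delta)^2\le3e^{2x^2}\Delta$. Hence $x\ge c\sqrt{\log(1/\Delta)}$.

**Part 3.** Let $v$ be uniform on the unit sphere, let $X\sim\mathcal N(0,I-(1-\sigma^2)vv^\top)$, and put $z=\langle v,X\rangle/\sigma$. Under hypothesis $j$, action $j$ has reward $z$, and the other action has an independent $\mathcal N(0,1)$ reward. Choosing action $j$ has regret at least $c_0/2>\delta$.

Suppose $n+N\le m-1$. Condition on the vector $\mathbf z$ of all values of $z$, and on the actions and rewards. The matrix of covariates is invariant under right rotations, so its law is determined by that of its Gram matrix.

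This Gram matrix is $\mathbf W+\sigma^2\mathbf z\mathbf z^\top$, where $\mathbf W$ is an independent Wishart matrix with $m-1$ degrees of freedom. Since $\mathbf W$ has a density, the conditional law converges in total variation to that of $\mathbf W$ as $\sigma\to0$. The law of the actions and rewards does not depend on $j$. The two hypotheses therefore become indistinguishable. ∎

### B.3 Proof of Theorem 4.3

We adapt the hidden-direction construction of Diakonikolas et al. (2017). The additional issue is that the outcomes reveal information about the direction.

**Construction.** Choose an integer $k$ with $\epsilon k/4>b+1$. In $L_2(\gamma|_{[-1,1]})$, take the residual of $|t|$ after projection onto polynomials of degree at most $k$. Rescale it and extend it by zero. This gives an even function $\psi$, supported on $[-1,1]$ and orthogonal to those polynomials, with $|\psi|\le1/2$ and
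$$3\delta:=\int|t|\psi(t)\,d\gamma(t)>0.$$

Let $m=d-1$, let $v$ be uniform on the unit sphere of $\mathbb R^m$, and let $\sigma=\pm1$. Give $X$ the density $1+\sigma\psi(t)$ relative to $\gamma$, where $t=\langle v,X\rangle$. The rewards are as follows.

- If $|t|\le1$, then $Y(1)\in\{\pm1\}$ with mean $t$. Otherwise $Y(1)\sim\mathcal N(t,1)$.
- $Y(2)=-(1-\lambda)c_0$.

With $\phi(x,1)=(x,0)$ and $\phi(x,2)=(0,1)$, Assumption 2.1 holds with $L=3$ and $\Sigma=I/2$. By symmetry, $\mathrm{CVaR}_{1/2}(t)=-c_0-3\sigma\delta$. A $\delta$-optimal choice therefore determines $\sigma$.

**A correlation bound.** Let $\chi$ lie in the unit ball of $L_2(\gamma)$ and be orthogonal to polynomials of degree below $k$. For $|f|\le1$, put $\Theta_f(v)=\int f(x)\chi(\langle v,x\rangle)\,d\gamma(x)$. The Hermite expansion of $\chi$ gives
$$\Big|\int\chi(\langle v,x\rangle)\chi(\langle v',x\rangle)\,d\gamma(x)\Big|\le|\langle v,v'\rangle|^k.$$
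Let $v'$ be an independent copy of $v$, and let $\|g\|_{p^*}\le1$. Cauchy–Schwarz and Hölder's inequality yield
$$|\mathbb E[g(v)\Theta_f(v)]|^2\le\mathbb E\big[|g(v)g(v')|\,|\langle v,v'\rangle|^k\big]\le(kp/m)^{k/2}.$$
By duality, $\|\Theta_f\|_p\le(kp/m)^{k/4}$.

Now let $f$ depend on at most $n$ records, each generated with direction $v$ and either sign. Define a reference law in which $X\sim\gamma$, $A$ is uniform, and $Y(1)$ is an independent draw from the equal mixture of $\mathrm{Unif}\{\pm1\}$ and $\mathcal N(0,2)$.

The likelihood ratio of one record has second moment at most an absolute constant $B$. Indeed, it is bounded on $\{|t|\le1\}$ and on $\{A=2\}$, and Mehler's formula handles the rest. Under the reference law, $f$ is independent of $v$. Cauchy–Schwarz with $p=d^{1-\epsilon}\ge n$ therefore gives
$$\|\Theta_f(v)\|_p\le B^{n/(2p)}(2kp/m)^{k/4}\le\eta:=\sqrt B\,(2kp/m)^{k/4}=o(d^{-b-1}).\tag{10}$$

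**Queries reveal nothing.** Consider the ideal run in which every query is answered by its mean under $\gamma\otimes\mathrm{Unif}\{1,2\}$. Its queries depend only on $\mathcal D$ and the learner's randomness.

Average each query over $A$ and apply (10) with $\chi=\psi$. By Markov's inequality, its ideal answer is within $e\eta\le d^{-b}$ of the truth, except with probability $e^{-p}$. An oracle that gives the ideal answer whenever it is valid thus reproduces the ideal run, except with probability $e^{-p/2}$.

**Outcomes do not reveal the sign.** In the ideal run, change $\sigma$ one record at a time. The law of that record changes only on $\{A=1,\ Y=y\}$ for $y=\pm1$. There it changes by $\pm\chi_y(\langle v,x\rangle)\,d\gamma(x)$, where
$$\chi_y(t)=\psi(t)(1+yt)/2.$$
Each $\chi_y$ is orthogonal to polynomials of degree below $k$.

Apply (10), taking $f(x)$ to be the probability of choosing action 1 given the record $(x,1,y)$ and the other records. Each change moves the output probability by at most $2\eta$. The total is $2n\eta=o(1)$. The average success probability is therefore at most $1/2+o(1)$. ∎

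## C Proof of Technical Results

### C.1 Proof of Theorem 3.3

Write $s_p=\sqrt p+p/\sqrt H$ and $g_I=\bigotimes_{i\in I}g_i$.

**Step 1: A fixed tensor.** For a matrix $\mathsf A$ with rows $\mathsf A_j$ and $p\ge2$,
$$\big\||\mathsf Ag_i|\big\|_p^2\le\sum_j\|\langle\mathsf A_j,g_i\rangle\|_p^2\le s_p^2\|\mathsf A\|_F^2.$$
Integrating one vector at a time gives, for every tensor $\mathsf T$ of order $|I|$,
$$\|\langle\mathsf T,g_I\rangle\|_p\le s_p^{|I|}\|\mathsf T\|_F.\tag{11}$$

**Step 2: Chaining.** Suppose $w\mapsto\mathsf T_w$ is linear, with values of order $l=|I|$, and $\|\mathsf T_w\|_F\le R\|w\|_{q^*}$. We claim that
$$\Big\|\sup_{w\in\mathcal W}|\langle\mathsf T_w,g_I\rangle|\Big\|_q\le R(C\sqrt H)^l.\tag{12}$$
This is immediate for $l=0$. Otherwise, let $w_j$ be a nearest point to $w$ in the $j$th net, and set $w_{-1}=0$. There are at most $e^{2H(j+1)}$ increments $w_j-w_{j-1}$, each of norm at most $3\cdot2^{-j}$.

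Take $p_j=2H(1+(j+1)/l)\ge q$. Then $s_{p_j}\le8\sqrt H\,e^{j/(2l)}$. By (11), the maximum over level $j$ has $L_q$ norm at most
$$e^{2H(j+1)/p_j}\cdot3R\,2^{-j}s_{p_j}^l\le3R\,(8e\sqrt H)^l(\sqrt e/2)^j.$$
Summing over $j$ proves (12).

**Step 3: Reductions.** Multiply $W$ by an independent uniform sign, and each $w$ by the $k$th power of that sign. This preserves the hypotheses and the quantity to be bounded, and it centers $W$. By (H3), rescaling by an absolute constant gives $W\le_{cx}G/2$, at a cost of $C^k$.

We may also assume that $W$ takes finitely many values. To see this, take conditional expectations $W_j$ along finite $\sigma$-fields increasing to $\sigma(W)$. They remain dominated by $G/2$, and $W_j^{\otimes k}\to W^{\otimes k}$ in $L_q(Q)$. The suprema then converge in $L_q$ by Hölder's inequality.

**Step 4: A Gaussian representation.** We follow the construction in Hua et al. (2026), whose Itô argument is credited there to Song. By (H4) and (H5), choose 1-Lipschitz maps $\Psi_i$ sending $\gamma$ to $\nu_i$. Adjoin a Brownian motion $\mathsf B$ independent of the $\sigma$-field $\mathcal F$ carrying $W$ and the weights.

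Set $G=\Psi_i(\mathsf B_1)$ on $\{W=x_i\}$. Then $G\sim\gamma$, and Itô's formula gives
$$G=W+\int_0^1\sigma_t\,d\mathsf B_t,\qquad\sigma_t=\mathbb E[\nabla\Psi_i(\mathsf B_1)\mid\mathsf B_t]\ \text{ on }\{W=x_i\}.$$
Since $\|\sigma_t\|_{op}\le1$, the matrix $S=I-\int_0^1\sigma_t\sigma_t^\top dt$ satisfies $0\preceq S\preceq I$. The exponential martingale yields
$$e^{\langle y,W\rangle}=\mathbb E\big[e^{y^\top Sy/2}\,e^{\langle y,G\rangle-|y|^2/2}\,\big|\,\mathcal F\big],\qquad y\in\mathbb R^d.$$

Let $\mathsf P_r(S)$ and $\mathrm{He}_l(G)$ be the derivative tensors of the two factors at $y=0$, of orders $r$ and $l$. Differentiating in the directions $g_1,\dots,g_k$, held fixed, gives
$$\prod_{i=1}^k\langle g_i,W\rangle=\sum_{I\subseteq[k]}\mathbb E\big[\langle\mathsf P_{|I|}(S),g_I\rangle\,\langle\mathrm{He}_{k-|I|}(G),g_{I^c}\rangle\,\big|\,\mathcal F\big].\tag{13}$$

The tensor $\mathsf P_r(S)$ is the $r$th moment tensor of $\mathcal N(0,S)$, so it vanishes for odd $r$. For even $r$ and independent standard Gaussian vectors $G',G''$,
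$$\|\mathsf P_r(S)\|_F^2=\mathbb E_{G',G''}\langle G',SG''\rangle^r\le((r-1)!!)^2d^{r/2}\le r!\,d^{r/2}.\tag{14}$$
Hermite orthogonality and Gaussian hypercontractivity give
$$\|\langle\mathsf T,\mathrm{He}_l(G)\rangle\|_{2q}\le(2q)^{l/2}\sqrt{l!}\,\|\mathsf T\|_F.\tag{15}$$

**Step 5: Separating entropy from dimension.** Continue to write $Q$ for the measure on the enlarged space. Fix $I$, and put $r=|I|$ and $l=k-r$. Condition on $(g_i)_{i\in I}$, and let $P_I=\langle\mathsf P_r(S),g_I\rangle$.

After multiplying (13) by $w$ and integrating, the term indexed by $I$ is $\langle\mathsf T_w,g_{I^c}\rangle$, where
$$\mathsf T_w=\mathbb E_Q[w\,P_I\,\mathrm{He}_l(G)].$$
Hölder's inequality with exponents $q^*,2q,2q$, together with (15), gives
$$\|\mathsf T_w\|_F\le R_I\|w\|_{q^*},\qquad R_I=(2q)^{l/2}\sqrt{l!}\,\|P_I\|_{L_{2q}(Q)}.$$
The factor $R_I$ depends on neither $w$ nor $g_{I^c}$. So (12) applies conditionally, with $R=R_I$.

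By Fubini's theorem, (11), (14) and $s_{2q}\le4\sqrt q$,
$$\|R_I\|_q\le\|R_I\|_{2q}\le(2q)^{l/2}\sqrt{l!}\,(4\sqrt q)^r\sqrt{r!}\,d^{r/4}.$$
Since $l!\,r!\le k!$, the term indexed by $I$ contributes at most
$$\sqrt{k!}\,(C\sqrt{qH})^l(C\sqrt q\,d^{1/4})^r.$$
Summing over $I$ gives $\sqrt{k!}\,\big(C\sqrt q(\sqrt H+d^{1/4})\big)^k$, which proves the theorem. ∎

### C.2 Proof of Lemma 3.1

Let $f_0(z)=\prod_{j\ge1}\operatorname{sinc}^2(j^{-3/2}z)$, where $\operatorname{sinc}t=\sin t/t$. This is the characteristic function of a random variable bounded by $b=2\sum_jj^{-3/2}$. Every factor with $j\le(|z|/2)^{2/3}$ is at most $1/4$, so $0\le f_0(z)\le Ce^{-c|z|^{2/3}}$. Since $f_0\ge0$ and $|f_0''|\le b^2$, we also have $|f_0'|\le C\sqrt{f_0}$.

Let $K$ be the product of $f_0$ and the inverse Fourier transform of $1_{[-2b,2b]}$. The Fourier transform of $K$ equals one on $[-b,b]$, so $K*f_0=f_0$. The preceding bounds give $B:=\int|K'(z)|e^{\sqrt{|z|}}dz<\infty$.

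The weight $\omega(z)=e^{-\sqrt{|z|}}$ satisfies
$$e^{-\sqrt{|t|}}\omega(z)\le\omega(z-t)\le e^{\sqrt{|t|}}\omega(z).$$
Hence the probability density $f\propto f_0*\omega$ lies between $c\omega$ and $C\omega$. From $f^{(j)}=K'*f^{(j-1)}$, induction gives $|f^{(j)}|\le CB^j\omega\le B_1^jf$ for all $j\ge1$ and some constant $B_1$. Take $\varrho(z)=f(z/B_1)/B_1$. ∎

## D Further Discussion and Conclusions

In linear models with sub-Gaussian features, risk sensitivity adds order $\sqrt d/\delta^2$ outcomes to the cost of policy learning. This is the cost of merely detecting that the CAPE varies. Once $\kappa(\Pi)^2\ge\sqrt d$, it does not change the minimax order. The worst affected can thus be protected before the CAPE can be estimated, although statistical query learners cannot realize this saving.

Our model is linear and uses records without outcomes, so our results do not subsume the nonparametric setting of Anonymous (n.d.). We do not claim that the power of $\ell$ is optimal, nor the dependence of $N$ on $\alpha$ and $\delta$. Whether the additive law persists for heavier-tailed features remains open.
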